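# Beyond the Eigenvalue Gap: Local Minimax Transfer Learning for Degree-Corrected Mixed Membership Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When source networks share part of the eigenspace of a target network, the gain from transfer has been attributed to the larger eigenvalue gap of the remaining private part. We determine this gain in the Degree-Corrected Mixed Membership (DCMM) model, for each individual target and each given transferred subspace. We assume a fixed number $K$ of communities, connectivities bounded away from zero and infinity, and in each community a constant fraction of pure nodes with degrees of maximal order. No eigenvalue condition or lower bound on the degrees is imposed. Up to constants, the local minimax risk for degrees and memberships is an average of node-wise moduli of continuity plus a parametric term. A polynomial-time estimator attains it when node-wise bounds on the source–target discrepancy are known. Otherwise it loses at most a logarithmic factor, which in general cannot be avoided. For comparable degrees, the eigenvalue gap describes nodes that mix all communities, but need not describe nodes that mix few. If each node belongs to at most $s<K/2$ communities, then $2s+1$ suitably placed, accurately transferred directions suffice to recover the memberships and the whole private subspace. This holds even if the private gap is zero and the average degree vanishes, provided the expected number of edges diverges. No $2s$ directions suffice for all such targets.

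## 1 Introduction

The same countries, journals or users often appear in several networks, and a sparsely observed target network may borrow information from better observed sources. Such networks rarely agree completely. He, Qin and Tang (2026) model partial agreement by splitting the eigenspace of each DCMM network into a shared and a private subspace. Their TDCMM procedure estimates the shared subspace with the help of the sources, projects it out of the target, and estimates the private subspace from what remains. They attribute its benefit to the enlarged eigenvalue gap of the projected matrix.

This leaves a basic question open: how much is a shared subspace worth? The eigenvalue explanation presumes that the sources say nothing about the private subspace. That is natural in principal component analysis. In a DCMM network, however, each row of the shared basis is a set of linear measurements of a *nonnegative* membership vector. A few such measurements can determine the whole vector, including its private coordinates. We find the quantity that accounts for both effects and prove that it gives the optimal rate.

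### 1.1 Closely Related Works

The eigenvalue gap explanation originates in the transfer PCA of Li et al. (2024), where the private subspace is learned from the target alone. He, Qin and Tang (2026) carry it to networks and state upper bounds. Ma et al. (2026) obtain minimax rates when the entire singular subspace of a source is close to that of the target. Estimation of the shared subspace itself is studied by Yang and Ma (2025), Song, Yang and Ma (2026) and Agterberg (2026). We take the output of such a first stage as given.

For a single DCMM network, Jin, Ke and Luo (2024) introduced the simplex geometry behind Mixed-SCORE. Ke and Wang (2025) found the worst-case rate up to a logarithm, in terms of the smallest eigenvalue of the connectivity matrix. They allow growing $K$, hubs and very few pure nodes, which we do not. Park and Arroyo (2026) give worst-case bounds for layers with common memberships and full-rank connectivity matrices. For clustering without mixing, an eigenvalue gap is known to be unnecessary (Löffler, Zhang and Zhou, 2021).

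We borrow the following ideas.

- Moduli of continuity and local benchmarks come from Donoho and Liu (1991) and Cai and Low (2015).
- The adaptive rule and its lower bound follow ideas of Lepski (1990) and Brown and Low (1996). Chakraborty and Maity (2026) study adaptation costs in other transfer problems.
- The polytope geometry is due to Gale (1963), Donoho and Tanner (2005) and Amelunxen et al. (2014). In that theory the measurement matrix is known, whereas ours is not.
- Vertex finding without linear independence appears in Arora et al. (2012). Bhattacharyya and Kannan (2020) exploit the presence of many points near each vertex.
- Our test vectors combine cut-norm concentration (Guédon and Vershynin, 2016) with complete pivoting (Cortinovis, Kressner and Massei, 2020).

### 1.2 Main Contributions

All results are for fixed $K$ and use Assumption 1, which requires bounded connectivities and a constant fraction of pure nodes of high degree.

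First, we determine the local minimax risk up to constants at every target and every transferred subspace (Theorems 1 and 2). The connectivity matrix may be singular and the degrees may be arbitrarily small.

Second, we determine the worst-case price of not knowing the quality of the sources. It is a factor $\log d$, where $d$ is the number of nodes (Theorems 3 and 4).

Third, we evaluate the rate for comparable degrees and $K_s$ exactly shared directions. For fully mixed nodes, the relevant eigenvalue is at best the $(K-K_s)$-th. For nodes in at most $s$ communities, it is the $(2s+1-K_s)$-th under a neighborliness condition, and no eigenvalue matters once $K_s\ge 2s+1$ (Theorem 5). For a random shared subspace, consistency has a threshold that becomes sharp for large $K$ and that the private gap does not detect (Theorem 6).

### 1.3 Organization and Notations

***Organization***: Section 2 gives the model, Section 3 the algorithms and Section 4 the theory. Section 5 concludes. All proofs are in the Appendix.

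***Notations***: $\|\cdot\|$ is the Euclidean or spectral norm, $e_k$ is a standard basis vector, and $x_+=\max(x,0)$. Inequalities between vectors or matrices are entrywise. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K$ and on the parameter $\alpha$ of Assumption 1.

## 2 Methodology

### 2.1 Review of DCMM

Node $i\in[d]$ has a degree parameter $\theta_i>0$ and a probability vector $\pi_i\in\mathbb R^K$. It is *pure* if $\pi_i=e_k$ for some $k$. Let $W=\Theta\Pi$ have rows $w_i=\theta_i\pi_i$. The target adjacency matrix $X$ is symmetric with zero diagonal, and independently for $i<j$,

$$X_{ij}\sim\mathrm{Bernoulli}(H_{ij}),\qquad H=WPW^\top .$$

The connectivity matrix $P$ is symmetric with unit diagonal. If it is nonsingular, $\mathrm{span}(W)$ is the eigenspace of $H$. Put

$$\vartheta=\max_i\theta_i,\qquad D=d\vartheta^2,\qquad D_i=d\vartheta\theta_i .$$

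Under Assumption 1, $D_i$ is the order of the expected degree of node $i$, and $dD$ is the order of the expected number of edges. Our loss is

$$L(\widehat W,W)=\min_{\sigma}\frac1d\sum_{i=1}^d\min\left\{1,\frac{\|\sigma\widehat w_i-w_i\|_1^2}{\theta_i^2}\right\},$$

where $\sigma$ ranges over relabelings of the communities. It controls both degrees and memberships. Indeed, $\widehat\theta_i=\|\widehat w_i\|_1$ and $\widehat\pi_i=\widehat w_i/\widehat\theta_i$ satisfy $|\widehat\theta_i-\theta_i|\le\|\widehat w_i-w_i\|_1$ and $\|\widehat\pi_i-\pi_i\|_1\le2\min\{1,\|\widehat w_i-w_i\|_1/\theta_i\}$.

### 2.2 Transfer Learning for DCMM

The sources are independent of $X$ and are summarized by a matrix $Z\in\mathbb R^{d\times K_s}$, $K_s\le K$, with rows $z_i$. For example, $Z$ may be the first-stage TDCMM estimator computed from the sources only. We condition on the sources and treat $Z$ as fixed.

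Suppose $Z$ is column orthonormal and its projector is within Frobenius distance $h$ of the projector on the shared subspace of the target. Projecting $Z$ on that subspace gives an unknown $A\in\mathbb R^{K\times K_s}$ with

$$\|Z-WA\|_F\le h. \tag{1}$$

We work with node-wise *tolerances* $h_i\ge\|z_i-A^\top w_i\|$, and return to (1) in Section 4. For a probability vector $\pi$, define

$$\omega(\pi;a,b)=\max\left\{\|\delta\|_1:\ \pi+\delta\ge0,\ \|\delta\|_1\le1,\ \|P\delta\|\le a,\ \|A^\top\delta\|\le b\right\}.$$

This is the largest move that keeps a node nonnegative and escapes both the target, at resolution $a$, and the sources, at resolution $b$. For $\nu\ge1$, put

$$\mathcal R_\nu=\frac1d\sum_{i=1}^d\omega\left(\pi_i;\sqrt{\frac{\nu}{D_i}},\frac{h_i}{\theta_i}\right)^2+\min\left\{1,\frac1{dD}\right\},\qquad \mathcal R=\mathcal R_1 . \tag{2}$$

We show that $\mathcal R$ is the optimal rate.

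## 3 Algorithms

In this paper "oracle" means that the tolerances are known. Both algorithms use $K$ and $\alpha$, and a sufficiently large constant $C_0=C_0(K,\alpha)$. Neither uses $A$. Any output left undefined below is set to zero.

### 3.1 Oracle Algorithm

Assign the nodes independently and uniformly to three groups $\mathcal V_1,\mathcal V_2,\mathcal V_3$. Run Steps 1–4 twice, with reference set $T=\mathcal V_1$ and with $T=\mathcal V_3$. Each run estimates the nodes in $S=[d]\setminus T$.

For a matrix $R$, let $|R|=\max\{p^\top Rq:\|p\|_\infty,\|q\|_\infty\le1\}$. Alon and Naor (2006) give a deterministic polynomial-time algorithm that finds sign vectors with $p^\top Rq\ge\rho_0|R|$, for an absolute constant $\rho_0>0$.

**Step 1 (target features).** Let $R_0=X_{TT}$. For $t=1,\dots,K$, find sign vectors with $\mu_t:=p_t^\top R_{t-1}q_t\ge\rho_0|R_{t-1}|$, and set

$$R_t=R_{t-1}-R_{t-1}q_tp_t^\top R_{t-1}/\mu_t .$$

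If $R_{t-1}=0$, set $R_t=0$ and $q_t=\mathbf 1$. With $Q=(q_1,\dots,q_K)$, compute $y_i=Q^\top X_{Ti}$ and $n_i=\mathbf 1^\top X_{Ti}$ for $i\in S$.

**Step 2 (vertex search).** Draw $\lceil\log^2d\rceil$ candidates independently and uniformly from $S$. For a $K$-tuple of candidates, let $\widehat G$ and $\widehat A$ have as rows their vectors $y_i$ and $z_i$. For a compact convex set $\mathcal C$, define

$$f_i(\mathcal C,r)=\min\left\{\|z_i-\widehat A^\top v\|:\ v\in\mathcal C,\ \|y_i-\widehat G^\top v\|\le r\right\}, \tag{3}$$

with $\min\emptyset=\infty$. Put

$$\mathcal B_j=\{v\ge0:\|v\|_1\le\alpha^{-j}\},\qquad \mathcal S_k=\{te_k:\alpha\le t\le1/\alpha\},\qquad r_0=C_0\Big(1+\frac1d\sum_{i\in S}n_i\Big)^{1/2}.$$

The score of the tuple is the least $\eta$ such that

- (i) $f_i(\mathcal B_1,r_0)\le\eta$ for all but at most $\alpha d/10$ nodes of $S$;
- (ii) for each $k$, $f_i(\mathcal S_k,r_0)\le\eta$ for more than $\alpha d/10$ nodes of $S$.

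Keep a tuple of minimal score. Condition (i) asks its cone to cover the data. Condition (ii) asks each of its rays to be supported by many nodes.

**Step 3 (node-wise fit).** With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, compute

$$\widehat v_i\in\operatorname*{argmin}_{v\in\mathcal B_2}\ \max\left\{\frac{\|y_i-\widehat G^\top v\|}{\sqrt{n_i+1}},\ \frac{\|z_i-\widehat A^\top v\|}{h_i}\right\},\qquad i\in S .$$

**Step 4 (calibration).** Let $\widehat V$ have rows $\widehat v_i$ and pseudoinverse $\widehat V^+$. Set

$$\Gamma=\widehat V^+X_{SS}(\widehat V^+)^\top,\qquad \widehat\Lambda=\mathrm{diag}\big((\Gamma_{kk})_+^{1/2}\big),\qquad \widehat w_i=\widehat\Lambda\widehat v_i,\qquad \widehat P=\widehat\Lambda^{-1}\Gamma\widehat\Lambda^{-1}.$$

**Step 5 (merging).** Relabel the second run to minimize $\sum_{i\in\mathcal V_2}\|\widehat\pi_i^{(1)}-\widehat\pi_i^{(2)}\|_1^2$. Use it for the nodes of $\mathcal V_1$, and use the first run for the other nodes and for $\widehat P$. Return $\widehat W$ and $\widehat H=\widehat W\widehat P\widehat W^\top$.

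Apart from matrix arithmetic, this takes $2K$ calls to the Alon–Naor algorithm and $O(d\log^{2K}d)$ convex programs in $K$ variables.

### 3.2 Non-oracle Algorithm

Only Step 3 uses the tolerances. When they are unknown, let $\widehat v_i$ be a minimizer in (3) with

$$\mathcal C=\mathcal B_2,\qquad r=C_0\sqrt{(n_i+\log d)\log d}.$$

Each node then follows the sources as far as its own edges permit.

## 4 Statistical Theory

### 4.1 Basic Assumptions

**Assumption 1.** For some $\alpha\in(0,1)$, all entries of $P$ lie in $[\alpha,1/\alpha]$ and all entries of $H$ are at most $1-\alpha$. Each community has at least $\alpha d$ *core nodes*, meaning pure nodes with $\theta_i\ge\alpha\vartheta$.

**Assumption 2.** For all $i$, $\|z_i-A^\top w_i\|\le h_i$ and $h_i\ge\bar h/2$, where $\bar h^2=d^{-1}\sum_ih_i^2$.

Assumption 1 implies $\vartheta^2\le K$, and that all singular values of $W$ are of order $\sqrt D$. Assumption 2 does not restrict $Z$. Under (1) it holds with

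$$h_i=\|z_i-A^\top w_i\|+h/\sqrt d,\qquad\text{for which}\quad\sum_ih_i^2\le4h^2. \tag{4}$$

### 4.2 Oracle Transfer

**Theorem 1.** Under Assumptions 1 and 2, the oracle estimator satisfies $\mathbb EL(\widehat W,W)\le C\mathcal R$.

**Theorem 2.** Let $(W,P,Z,A,(h_i))$ satisfy Assumptions 1 and 2, and let $d\ge C$. There is a finite set $\mathcal N\ni W$ with the following properties. With the same $P$ and $Z$, every $W'\in\mathcal N$ satisfies Assumption 1 with $\alpha/3$, satisfies Assumption 2 with tolerances $2h_i$ and some $A'$, and has rate (2) at most $C\mathcal R$. Moreover,

$$c\,\mathcal R\le\inf_{\widehat W}\max_{W'\in\mathcal N}\mathbb E_{W'}L(\widehat W,W')\le C\mathcal R .$$

The lower bound is thus local: it holds around every target, among alternatives that are no harder than that target. Only the target varies over $\mathcal N$. The bound therefore also applies to estimators that know $P$ and see all the source networks.

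### 4.3 Non-oracle Transfer

**Theorem 3.** Under Assumption 1, for every $Z$ and every $(A,(h_i))$ satisfying Assumption 2, the non-oracle estimator satisfies

$$\mathbb EL(\widehat W,W)\le C\mathcal R_{\log d}\le C\mathcal R\log d .$$

Dropping the constraint on $A^\top\delta$ can only increase (2), and gives the optimal rate without sources. Hence even an arbitrary $Z$ costs at most a factor of order $\log d$ relative to the target alone.

The theorems also cover condition (1). Let $\mathcal R^F$ be the supremum of the expression $\mathcal R$ over all $(h_i)$ with $\sum_i h_i^2\le h^2$. By (4) and Lemma 1, the non-oracle risk is at most $C\mathcal R^F\log d$. Conversely, take $(h_i^*)$ nearly attaining the supremum, and apply Theorem 2 with tolerances $h_i^*+\|z_i-A^\top w_i\|+2h/\sqrt d$. This gives the lower bound $c\mathcal R^F$ among targets satisfying (1) with $8h$.

**Theorem 4.** Let $K=6$, $K_s=5$ and $\alpha=1/10$. For all large $d$, there are a column orthonormal $Z$ and two targets, each satisfying Assumptions 1 and 2 with its own tolerances, whose rates $\mathcal R^{(0)},\mathcal R^{(1)}$ obey

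$$\max_{j\in\{0,1\}}\frac{\mathbb E_jL(\widehat W,W^{(j)})}{\mathcal R^{(j)}}\ge c\log d$$

for every estimator $\widehat W$ based on $(X,Z)$.

The upper bounds extend to the other parameters. Let $\Xi$ and $\widehat\Xi$ be orthonormal bases of $\mathrm{span}(W)$ and $\mathrm{span}(\widehat W)$.

**Corollary 1.** Take $\nu=1$ for the oracle estimator and $\nu=\log d$ for the non-oracle estimator. Under Assumptions 1 and 2, if $\mathcal R_\nu\to0$, then up to relabeling,

$$\|\widehat P-P\|^2+\frac{\|\widehat H-H\|_F^2}{\|H\|_F^2}+\|\widehat\Xi\widehat\Xi^\top-\Xi\Xi^\top\|_F^2=O_p(\mathcal R_\nu).$$

### 4.4 The Source of the Transfer Gain

In this subsection we assume Assumption 1, comparable degrees $\min_i\theta_i\ge\alpha\vartheta$, a column orthonormal $Z$, and (1) with the tolerances (4). Let $\lambda_1,\dots,\lambda_K$ be the eigenvalues of $P$ in decreasing absolute value. Let $U_r$ collect the first $r$ orthonormal eigenvectors.

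For $K_s<K$, define the private gap

$$\Delta_p=\min\{\|Hx\|:\ x\in\mathrm{span}(W),\ Z^\top x=0,\ \|x\|=1\}.$$

When $h=0$, it is at least the smallest absolute eigenvalue of the projected matrix on the private subspace.

**Corollary 2.** If $h=0$, then $\mathcal R\lesssim\min\{1,D/\Delta_p^2\}$ and $\Delta_p\lesssim D|\lambda_{K-K_s}|$. If also $\alpha d$ nodes give weight at least $\alpha$ to every community, then $\mathcal R\asymp\min\{1,D/\Delta_p^2\}$.

This has the form of the squared leading term of He, Qin and Tang (2026), and it confirms the eigenvalue explanation for fully mixed nodes.

For nodes that mix few communities the answer is different. Call a matrix $F$ with $K$ rows *$s$-neighborly* if

$$\gamma_s(F)=\min\{\|F^\top\delta\|:\ \|\delta\|_1=1,\ \delta\text{ has at most }s\text{ negative entries}\}>0 .$$

**Theorem 5.** Suppose that every node belongs to at most $s$ communities, with $2s+1\le K$. Put $r=(2s+1-K_s)_+$ and $F=(\sqrt DA,\ U_r)$.

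(a) If $F$ is $s$-neighborly, then

$$\mathcal R_\nu\le\frac{C}{\gamma_s(F)^2}\left(h^2+\frac{\nu}{D\lambda_r^2}\right)+\frac1{dD},$$

where the term containing $\lambda_r$ is absent if $K_s\ge2s+1$.

(b) For every $K$, the matrix $F$ is $s$-neighborly if its columns span the trigonometric polynomials of degree at most $s$, evaluated at $K$ distinct angles.

(c) If $K_s\le2s$, then for every $P$ and $A$ there is a set $J$ of $s$ communities with the following property. Whenever $\alpha d$ nodes give weight at least $\alpha$ to each member of $J$, we have $\mathcal R\ge c\min\{1,(D\lambda_r^2)^{-1}\}$, even if $h=0$.

For example, let $P=P_\beta:=(1-\beta)\mathbf 1\mathbf 1^\top+\beta I$ with $0\le\beta\le1-\alpha$ and any fixed $K\ge6$. Let each node belong to at most two communities. Take $K_s=5$, $h\le1/2$, and $A$ as in (b) with equally spaced angles.

At $h=0$ we have $\Delta_p\asymp\beta D$, so the eigenvalue bound requires $\beta^2D\to\infty$. In contrast, the non-oracle estimator has risk at most $C(h^2+1/(dD))$ for every $\beta$. By Corollary 1, it recovers all $K-5$ private directions as soon as $h\to0$ and $dD\to\infty$.

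The phenomenon does not require a special shared subspace. For standard normal $g$, define the Donoho–Tanner curve

$$\psi(\rho)=\inf_{t\in\mathbb R}\left\{\rho(1+t^2)+(1-\rho)\,\mathbb E(g-t)_+^2\right\}.$$

**Theorem 6.** Let $K\to\infty$ with $s/K\to\rho\in(0,1)$ and $K_s/K\to\chi\in(0,1)$. Fix families $\mathcal J_K$ of $e^{o(K)}$ subsets of $[K]$ of size $s$. Draw a uniformly random $K_s$-dimensional subspace $E\subset\mathbb R^K$. With probability tending to one, $E$ has the following property.

Hold $K$, $E$ and $\alpha$ fixed, and consider targets with $\mathrm{span}(A)=E$, $h=0$, $P=P_\beta$ and $\beta^2D\le1$. Suppose every mixed node has support in $\mathcal J_K$, and $\alpha d$ mixed nodes have all nonzero weights at least $\alpha$. Then

$$\mathcal R\le C_E/D\quad\text{if }\chi>\psi(\rho),\qquad\qquad\mathcal R\ge c\quad\text{if }\chi<\psi(\rho),$$

where $C_E$ depends only on $K$, $E$ and $\alpha$.

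On both sides of this threshold, $\Delta_p\lesssim\beta D\le\sqrt D$. The private gap is at or below the noise level throughout.

## 5 Conclusions and Future Work

Under Assumptions 1 and 2, the value of a shared subspace is given by (2). The enlarged eigenvalue gap is one case of this formula. When memberships are sparse, the sources can also reveal directions that they do not contain.

Several questions remain. Our constants depend on $K$, and we exclude hubs whose degrees far exceed those of the core nodes. We treat $Z$ as given, so we do not address how best to extract it from noisy sources. When only the total $h$ in (1) is known, our general bounds differ by a factor $\log d$. We have not evaluated the algorithms numerically.

## Appendix: Proofs

Write $\omega_i=\omega(\pi_i;D_i^{-1/2},h_i/\theta_i)$ and $\omega_0=\max_k\omega(e_k;D^{-1/2},\bar h/\vartheta)$.

### A.1 Two Elementary Lemmas

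**Lemma 1.** Let $\pi+\delta\ge0$, $\tau\ge1$ and $m=\max\{1,\|\delta\|_1\}$. If $\|P\delta\|\le\tau ma$ and $\|A^\top\delta\|\le\tau mb$, then $\min\{1,\|\delta\|_1\}\le\tau\,\omega(\pi;a,b)$.

*Proof.* The vector $\delta/(\tau m)$ is feasible in the definition of $\omega$. ∎

In particular $\omega(\pi;\tau a,\tau b)\le\tau\omega(\pi;a,b)$, and so $\mathcal R\le\mathcal R_\nu\le\nu\mathcal R$. Every core node of a community attaining $\omega_0$ has $\omega_i\ge\omega_0/2$, because $D_i\le D$ and $h_i/\theta_i\ge\bar h/(2\vartheta)$. Hence

$$\omega_0^2\le4\mathcal R/\alpha. \tag{5}$$

**Lemma 2.** Let a set $N$ contain at least $c_1d$ pure nodes of each community. Two different relabelings of an estimate cannot both satisfy $\sum_{i\in N}\|\widehat\pi_i-\pi_i\|_1^2<c_1d$.

*Proof.* Otherwise the triangle inequality gives a nontrivial permutation $\sigma$ with $\sum_{i\in N}\|\sigma\pi_i-\pi_i\|_1^2<4c_1d$. But each pure node of a moved community contributes $4$. ∎

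### A.2 The Target Features

Since $L\le1$ and $\mathcal R\ge1/(Kd^2)$, in proving the upper bounds we may assume that $d$ is large and that $\mathcal R_\nu$ is below a small constant. Then $\omega_0$ is small by (5), and $1/(dD)\le\mathcal R_\nu$.

Fix one run. Put $G=PW_T^\top Q$ and $\xi_i=y_i-G^\top w_i$. Given the groups and $X_{TT}$, the vectors $\xi_i$, $i\in S$, are independent and centered, with $\mathbb E\|\xi_i\|^2\le CD_i$. Call $i\in S$ *good* if $\|\xi_i\|\le C_1\sqrt{D+1}$ and $h_i\le C_1\bar h$, for a large constant $C_1$. Let $\mathcal E$ be the event that the following hold.

1. Each group contains at least $\alpha d/4$ core nodes of each community. Given such groups, $\mathbb En_i\asymp D_i$.
2. $|X_{TT}-H_{TT}|\le\varepsilon:=Cd\sqrt{D+1}$.
3. $1+d^{-1}\sum_{i\in S}n_i\asymp D+1$.
4. At most $\alpha d/10$ nodes of $S$ are not good, and the candidates include a good core node of every community.
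5. For all $i\in S$, $n_i+\log d\asymp D_i+\log d$ and $\|\xi_i\|\le C\sqrt{(D_i+\log d)\log d}$.

Item 1 follows from Hoeffding's inequality, and items 3 and 5 from Bernstein's inequality.

For item 2, fix sign vectors $p,q$. Then $p^\top(X_{TT}-\mathbb EX_{TT})q$ is a sum of independent terms bounded by $2$, with variance at most $CdD$. Apply Bernstein's inequality and a union bound over at most $4^d$ pairs. The diagonal of $H$ contributes at most $d$.

For item 4, Markov's inequality shows that at most $\alpha d/20$ nodes have $h_i>C_1\bar h$, and that each node violates the noise bound with probability at most $\alpha/40$. Hoeffding's inequality gives the first claim. Each community then has at least $2\alpha d/5$ good core nodes in $S$, so the second claim fails with probability at most $Ke^{-c\log^2d}$.

Thus $\mathbb P(\mathcal E^c)\le Cd^{-2}\le C\mathcal R$. The event $\mathcal E$ does not involve $X_{SS}$, and its constants do not depend on $C_0$.

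**Lemma 3.** On $\mathcal E$, for all $x\in\mathbb R^K$,

$$d\vartheta\|Px\|\le C\|G^\top x\|+C\sqrt d\,\|x\|.$$

*Proof.* If $D\le1$, then $d\vartheta\le\sqrt d$ and the claim is immediate. Let $D>1$.

We first show that $|R_K|\le C\varepsilon$. We may suppose $R_K\ne0$, and run one more pivoting step. The recursion gives $|R_t|\le(1+1/\rho_0)|R_{t-1}|$. By induction, $R_tq_a=0$ and $p_a^\top R_t=0$ for $a\le t$. Therefore, for $a,b\le K+1$,

$$N_{ab}:=p_a^\top R_0q_b=\sum_{t=1}^{K+1}\frac{p_a^\top R_{t-1}q_t}{\mu_t}\ \mu_t\ \frac{p_t^\top R_{t-1}q_b}{\mu_t}.$$

This factors $N$ into a unit lower triangular matrix, $\mathrm{diag}(\mu_t)$ and a unit upper triangular matrix. The triangular factors have entries bounded by $1/\rho_0$, so their inverses are bounded and $\sigma_{\min}(N)\ge c\min_t\mu_t$.

On the other hand, $N$ is entrywise within $\varepsilon$ of $(p_a^\top H_{TT}q_b)$, which has rank at most $K$. So $\sigma_{\min}(N)\le(K+1)\varepsilon$. Thus $|R_{t-1}|\le C\varepsilon$ for some $t\le K+1$, and hence $|R_K|\le C\varepsilon$.

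For any $u$, the recursion gives $R_tu=R_{t-1}(u-g_tq_t)$ with $|g_t|\le\|u\|_\infty/\rho_0$. Iterating, if $\|u\|_\infty\le1$ then $R_Ku=R_0(u-Qg)$ for some $g$ with $\|g\|\le C$. Consequently $\|H_{TT}(u-Qg)\|_1\le C\varepsilon$.

Let $u$ be the indicator of the core nodes of community $k$ in $T$. Then $W_T^\top u=M_ke_k$ with $M_k\ge cd\vartheta$, and

$$H_{TT}(u-Qg)=W_T(M_kPe_k-Gg).$$

The core nodes also give $\|W_Tv\|_1\ge cd\vartheta\|v\|_1$ for all $v$. Hence $\|M_kPe_k-Gg\|\le C\varepsilon/(d\vartheta)\le C\sqrt d$. Take the inner product with $x$, for each $k$. ∎

### A.3 The Vertex Search

**Lemma 4.** On $\mathcal E$, there are nonnegative $K\times K$ matrices $B$ and $B'$, with row sums at most $\vartheta/\alpha$ and $1/(\alpha^2\vartheta)$ respectively, such that

$$\|\widehat G-BG\|+\vartheta\|G-B'\widehat G\|\le C\sqrt{D+1},\qquad\|\widehat A-BA\|+\vartheta\|A-B'\widehat A\|\le C\bar h. \tag{6}$$

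After reordering the chosen tuple, $\|B-\Lambda\|\le C\vartheta\omega_0$ for a diagonal matrix $\Lambda$ with $\Lambda_{kk}\asymp\vartheta$.

*Proof.* Take candidates $i_1,\dots,i_K$ that are good core nodes of the respective communities. For a good node $i$, the vector $v=(w_{ik}/\theta_{i_k})_{k\le K}$ lies in $\mathcal B_1$. It lies in $\mathcal S_k$ if $i$ is a core node of community $k$. Its target misfit is at most $C_1(1+1/\alpha)\sqrt{D+1}\le r_0$, and its source misfit is at most $C_1(1+1/\alpha)\bar h$. This tuple has score at most $C\bar h$, and therefore so does the chosen tuple.

Now consider the chosen tuple. By (ii), for each $k$ some good node $i$ is fitted by a vector $te_k\in\mathcal S_k$, with misfits at most $r_0$ and $C\bar h$. Let the $k$-th row of $B$ be $w_i/t$. By (i), some good core node $i'$ of community $k$ is fitted in the same sense by a vector $v\in\mathcal B_1$. Let the $k$-th row of $B'$ be $v/\theta_{i'}$. The row sum bounds and (6) follow from the triangle inequality.

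Let $\delta$ be the $k$-th row of $B'B-I$. Then $e_k+\delta\ge0$ and $\|\delta\|_1\le C$. By (6),

$$\|G^\top\delta\|\le C\sqrt{D+1}/\vartheta,\qquad\|A^\top\delta\|\le C\bar h/\vartheta .$$

We get $\|P\delta\|\le CD^{-1/2}$, from Lemma 3 if $D\ge1$ and trivially otherwise. Lemma 1 yields $\|B'B-I\|\le C\omega_0$.

Since $\omega_0$ is small, $(B'B)_{kk}\ge1/2$. So there is $l=l(k)$ with $B'_{kl}B_{lk}\ge1/(2K)$, which forces $B'_{kl}\ge c/\vartheta$ and $B_{lk}\ge c\vartheta$. For $k'\ne k$, nonnegativity gives

$$B_{lk'}\le(B'B)_{kk'}/B'_{kl}\le C\vartheta\omega_0 .$$

For small $\omega_0$ the map $k\mapsto l(k)$ is therefore a permutation. Reorder the tuple so that it is the identity, and let $\Lambda$ be the diagonal of $B$. ∎

### A.4 Proofs of Theorems 1 and 3 and Corollary 1

**Lemma 5.** On $\mathcal E$, let $i\in S$, $v\ge0$ and $\tau,\nu\ge1$. Suppose that

$$\|y_i-\widehat G^\top v\|+\|\xi_i\|\le\tau\sqrt{\nu(D_i+\nu)},\qquad\|z_i-\widehat A^\top v\|\le\tau h_i .$$

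Then

$$\min\{1,\|\Lambda v-w_i\|_1/\theta_i\}\le C\tau\,\omega\big(\pi_i;\sqrt{\nu/D_i},h_i/\theta_i\big)+C\omega_0 .$$

*Proof.* Put $\delta=(B^\top v-w_i)/\theta_i$ and $m=\max\{1,\|\delta\|_1\}$. Since $B\ge0$, we have $\pi_i+\delta\ge0$. The row sums of $B$ are at least $c\vartheta$, so $\|v\|_1\le Cm\theta_i/\vartheta$. The identity

$$\theta_iG^\top\delta=(BG-\widehat G)^\top v+(\widehat G^\top v-y_i)+\xi_i$$

and (6) give $\theta_i\|G^\top\delta\|\le C\tau m\sqrt{\nu(D_i+\nu)}$. In the same way, using $\bar h\le2h_i$, we get $\theta_i\|A^\top\delta\|\le C\tau mh_i$.

If $D_i\ge\nu$, Lemma 3 and $\theta_i\sqrt d\le\sqrt{D_i}$ give $\|P\delta\|\le C\tau m\sqrt{\nu/D_i}$. If $D_i<\nu$, this bound follows from $\|P\delta\|\le Cm$. By Lemma 1,

$$\min\{1,\|\delta\|_1\}\le C\tau\,\omega\big(\pi_i;\sqrt{\nu/D_i},h_i/\theta_i\big).$$

If $\|\delta\|_1\ge1$, this already proves the claim. Otherwise $m=1$, and we add $\|(\Lambda-B^\top)v\|_1\le C\theta_i\omega_0$. ∎

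Let $\ell_i=\min\{1,\|\Lambda\widehat v_i-w_i\|_1/\theta_i\}$ and $\mathcal L=d^{-1}\sum_{i\in S}\ell_i^2$. On $\mathcal E$, the comparison point $\widetilde v_i=B'^\top w_i$ lies in $\mathcal B_2$. By (6),

$$\|y_i-\widehat G^\top\widetilde v_i\|\le\|\xi_i\|+C\sqrt{D_i+1},\qquad\|z_i-\widehat A^\top\widetilde v_i\|\le Ch_i. \tag{7}$$

*The non-oracle fit.* By item 5 and (7), $\widetilde v_i$ is feasible once $C_0$ and then $d$ are large. So $\widehat v_i$ satisfies the hypotheses of Lemma 5 with $\nu=\log d$ and $\tau=C$.

*The oracle fit.* Put $u_i=\|\xi_i\|+\sqrt{D_i+1}$. Comparing the objective at $\widehat v_i$ and $\widetilde v_i$ shows that Lemma 5 applies with $\nu=1$ and

$$\tau_i=C\left(\frac{u_i+\sqrt{n_i+1}}{\sqrt{D_i+1}}+\frac{u_i}{\sqrt{n_i+1}}\right).$$

Condition on $X_{TT}$ and on groups satisfying item 1. The first ratio has bounded second moment. On $\{n_i\ge\mathbb En_i/2\}$, the second ratio is at most a constant times the first. The complementary event has probability at most $e^{-cD_i}$, and on it $u_i\le C(D_i+1)$ because $Q$ has entries $\pm1$. Hence $\mathbb E\tau_i^2\le C$.

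In both cases, Lemma 5 and (5) give

$$\mathbb E[\mathcal L\,\mathbf 1_{\mathcal E}]\le C\mathcal R_\nu. \tag{8}$$

*Calibration.* Condition on everything used in Steps 1–3, which is independent of $X_{SS}$. Suppose that $\mathcal E$ holds and that $\mathcal L\le c$ for a small $c$. By (8), the other outcomes have probability at most $C\mathcal R_\nu$.

Both $\Lambda\widehat v_i$ and $w_i$ have norm at most $C\vartheta$, so $\|\widehat V\Lambda-W_S\|_F^2\le CD\mathcal L$. The core nodes give $\sigma_K(W_S)^2\ge cD$, and hence $\sigma_K(\widehat V)^2\ge cd$. It follows that the columns of $\widehat V^+$ have norm at most $C/d$, and that

$$\|\widehat V^+W_S-\Lambda\|\le C\vartheta\sqrt{\mathcal L}.$$

Each entry of $\Gamma$ has variance at most $C\vartheta^2/d^2=C\vartheta^4/(dD)$. The missing diagonal of $X$ shifts its mean by at most $C\vartheta^2/d$. Thus $\zeta=\|\Lambda^{-1}\Gamma\Lambda^{-1}-P\|$ satisfies, conditionally,

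$$\mathbb E\zeta^2\le C\big(\mathcal L+1/(dD)\big).$$

Since $P_{kk}=1$, we have $|\widehat\Lambda_{kk}/\Lambda_{kk}-1|\le\zeta$. Therefore $\min\{1,\|\widehat w_i-w_i\|_1/\theta_i\}\le\ell_i+2\zeta$. So the losses $L_1,L_2$ of the two runs on their own nodes, with the labels of Lemma 4, have expectation at most $C\mathcal R_\nu$.

*Merging.* By the triangle inequality, the relabeled second run satisfies $\sum_{i\in\mathcal V_2}\|\widehat\pi_i-\pi_i\|_1^2\le Cd(L_1+L_2)$. By item 1 and Lemma 2, its labels are correct whenever $L_1+L_2<c$. Otherwise $L\le1\le(L_1+L_2)/c$. This proves Theorems 1 and 3. ∎

*Proof of Corollary 1.* With probability tending to one, both runs satisfy $\mathcal E$, $\mathcal L\le c$ and $\zeta\le1/2$, and their labels agree. Then $\|\widehat P-P\|\le C\zeta$ and $\|\widehat w_i\|_1\le C\vartheta$, so $\|\widehat W-W\|_F^2\le CD(L_1+L_2)$. The singular values of $W$ are of order $\sqrt D$, and $\|H\|_F\asymp D$. Expanding $\widehat H-H$ gives its bound. The distance between the projectors is at most $\sqrt2\|\widehat W-W\|_F/\sigma_K(W)$. ∎

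### A.5 Proofs of Theorems 2 and 4

In both proofs the alternatives have in common at least $cd$ pure nodes of each community. Relabel any estimator to minimize its loss on these nodes. If this labeling differs from the optimal one in $L$, then $L\ge c$ by Lemma 2. So the loss with this labeling is at most $CL$, and we may ignore relabelings. We also use the Bernoulli bound $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$.

*Proof of Theorem 2.* In each community, freeze the half of the core nodes, rounded down, with the smallest $\omega_i$. The remaining *free* nodes carry at least half of $\sum_i\omega_i^2$. Let $\delta_i$ attain $\omega_i$, and let $\kappa\le1/2$ be a small constant.

Let $\mathcal N$ contain all matrices whose frozen rows are unchanged and whose free rows are

$$w_i'=w_i+b_i\kappa\theta_i\delta_i,\qquad b_i\in\{0,1\},$$

with $A'=A$. Add the matrix $(1-t)W$, with $A'=A/(1-t)$ and $t=\kappa\min\{1,(dD)^{-1/2}\}$.

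All rows are nonnegative, $\theta_i'/\theta_i\in[1/2,3/2]$, and the entries of $H$ change by at most $C\kappa$. Assumptions 1 and 2 therefore hold as stated.

To bound the rate at $W'$, let $\delta'$ be feasible for the modulus of $w_i'$. Then $b_i\kappa\delta_i+(\theta_i'/\theta_i)\delta'$ has $\ell_1$ norm at most $2$, and satisfies the hypotheses of Lemma 1 at $\pi_i$ with $\tau=C$. So $\|\delta'\|_1\le C\omega_i$. For $(1-t)W$, Lemma 1 applies directly. All rates on $\mathcal N$ are thus at most $C\mathcal R$, and Theorem 1 gives the upper bound.

For the lower bound, flipping $b_i$ changes only the edges at node $i$. Each probability changes by at most $C\kappa\theta_i\theta_j\|P\delta_i\|$ and lies in $[c\theta_i\theta_j,1-c]$. The divergence is at most $C\kappa^2D_i\|P\delta_i\|^2\le C\kappa^2$, so the total variation distance is at most $1/2$ for small $\kappa$.

Estimate $b_i$ by the nearer of the two possible rows. An error costs at least $(\kappa\omega_i/3)^2/d$ in the loss. Assouad's lemma gives risk at least $cd^{-1}\sum_i\omega_i^2$.

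Finally, $W$ and $(1-t)W$ have divergence at most $Ct^2dD\le C\kappa^2$, while every degree parameter differs by the fraction $t$. Le Cam's two-point bound gives risk at least $ct^2$. Together these give $c\mathcal R$. ∎

*Proof of Theorem 4.* Take all $\theta_i=1/2$, so that $D=d/4$, and take $P=P_\beta$ with $\beta=d^{-1/4}$. Nodes $2,\dots,d$ are pure and split as evenly as possible. In $W^{(0)}$, node 1 has $\pi_1=(1,1,1,1,0,0)^\top/4$. Put

$$u=(1,1,-1,-1,0,0)^\top/2,\qquad u'=u+(e_5-e_6)/\sqrt{\log d}.$$

Choose $A$ with column space $u'^\perp$ so that $Z=W^{(0)}A$ is column orthonormal. Then $\|A^\top x\|\asymp d^{-1/2}\mathrm{dist}(x,\mathbb Ru')$.

Both $u'/\|u'\|$ and its negative have two entries at most $-1/3$. Hence

$$\mathrm{dist}(x,\mathbb Ru')\ge c\|x\|\quad\text{if }x\text{ has at most one negative entry}. \tag{9}$$

Use zero tolerances for $W^{(0)}$. Pure nodes have modulus zero by (9). So does node 1, since a nonzero multiple of $u'$ is negative in coordinate 5 or 6. Thus $\mathcal R^{(0)}=4d^{-2}$.

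In $W^{(1)}$, replace $\pi_1$ by $\pi_1+tu$, where $t=\kappa d^{-1/4}\sqrt{\log d}$ and $\kappa$ is a small constant. Use the tolerances $h_1=t\|A^\top u\|/2\lesssim d^{-3/4}$ and $h_i=h_1/\sqrt d$ for $i\ge2$. They satisfy Assumption 2. By (9), $\omega_i\lesssim d^{-3/4}$ for $i\ge2$. Since $\|P\delta\|\ge\beta\|\delta\|$, we also have $\omega_1\lesssim d^{-1/4}$. So $\mathcal R^{(1)}\lesssim d^{-3/2}$. As $Pu=\beta u$,

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le Cd\beta^2t^2=C\kappa^2\log d .$$

Let $\mathcal A$ be the event $\|\widehat w_1-w_1^{(0)}\|_1\ge t/2$. The loss is at least $t^2/d$ under $W^{(0)}$ on $\mathcal A$, and under $W^{(1)}$ off $\mathcal A$.

If $\mathbb E_0L>d^{1/4}\mathcal R^{(0)}$, we are done. Otherwise Markov's inequality gives $\mathbb P_0(\mathcal A)\le d^{-1/5}$ for large $d$. By the data processing inequality,

$$\mathbb P_1(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(\mathcal A))}\le\frac12$$

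for small $\kappa$. Then $\mathbb E_1L\gtrsim t^2/d\gtrsim\mathcal R^{(1)}\log d$. ∎

### A.6 Proofs for Section 4.4

*Proof of Corollary 2.* For $x=W(W^\top W)^{-1}\delta$ we have $Z^\top x=A^\top\delta$, $\|x\|\asymp\|\delta\|/\sqrt D$ and $\|Hx\|=\|WP\delta\|\asymp\sqrt D\|P\delta\|$. Hence

$$\Delta_p\asymp D\min\{\|P\delta\|:\ A^\top\delta=0,\ \|\delta\|_1=1\}.$$

The Courant–Fischer theorem gives $\Delta_p\lesssim D|\lambda_{K-K_s}|$. The display also gives $\omega_i\lesssim\min\{1,\sqrt D/\Delta_p\}$. The term $1/(dD)$ is absorbed because $\Delta_p\lesssim D$. For a node with all weights at least $\alpha$, the minimizer multiplied by $c\min\{1,\sqrt D/\Delta_p\}$ is feasible, which gives the reverse bound. ∎

*Proof of Theorem 5.* (a) A feasible $\delta$ for node $i$ has at most $s$ negative entries. It satisfies

$$\sqrt D\|A^\top\delta\|\le\sqrt d\,h_i/\alpha,\qquad\|U_r^\top\delta\|\le\|P\delta\|/|\lambda_r|\lesssim\sqrt{\nu/D}\,/|\lambda_r| .$$

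Apply the definition of $\gamma_s(F)$, square, average over $i$, and use (4).

(b) This is the classical argument for cyclic polytopes. Let the angles be $\phi_1,\dots,\phi_K$. Suppose $F^\top\delta=0$, and let $J$, with $|J|\le s$, index the negative entries of $\delta$. The polynomial $f(\phi)=\prod_{j\in J}(1-\cos(\phi-\phi_j))$ vanishes at the angles in $J$ and is positive at the others. So $\sum_k\delta_kf(\phi_k)=0$ forces $\delta_k=0$ outside $J$. Then $\sum_k\delta_k=0$ forces $\delta=0$.

(c) The conditions $A^\top\delta=0$ and $U_{r-1}^\top\delta=0$ are $2s$ linear equations. They have a solution with $\|\delta\|_1=1$ supported on $2s+1$ coordinates. After a change of sign, it has at most $s$ negative entries. Let $J$ be a set of size $s$ containing them. Since $\|P\delta\|\le|\lambda_r|$, the vector $\min\{\alpha,(\sqrt D|\lambda_r|)^{-1}\}\,\delta$ is feasible for every node with weights at least $\alpha$ on $J$. ∎

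*Proof of Theorem 6.* For $J\subset[K]$, let

$$\mathcal C_J=\{\delta:\ \mathbf 1^\top\delta=0,\ \delta_k\ge0\text{ for }k\notin J\},$$

and consider a node with support $J$.

Suppose $\mathcal C_J\cap E^\perp=\{0\}$. By compactness, every feasible $\delta$ satisfies $\|\delta\|_1\le C_E|\mathbf 1^\top\delta|$. Also $|\mathbf 1^\top\delta|\le\sqrt K\|P_\beta\delta\|$. Hence $\omega_i^2\le C_E/D$, after enlarging $C_E$.

Otherwise the intersection contains a vector $\delta$ with $\|\delta\|_1=\alpha$. It satisfies $\|P_\beta\delta\|=\beta\|\delta\|\le D^{-1/2}$. So $\omega_i\ge\alpha$ if the weights on $J$ are at least $\alpha$.

It remains to decide which case occurs. The statistical dimension of a closed convex cone $\mathcal C\subset\mathbb R^K$ is $\mathrm{sd}(\mathcal C)=\mathbb E\,\mathrm{dist}^2(g,\mathcal C^\circ)$, where $g$ is standard Gaussian and $\mathcal C^\circ$ is the polar cone. Theorem I of Amelunxen et al. (2014), applied to $E^\perp$, gives the following for $a>0$, each with probability at least $1-4e^{-a^2/8}$:

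- if $K_s\ge\mathrm{sd}(\mathcal C)+a\sqrt K$, then $\mathcal C\cap E^\perp=\{0\}$;
- if $K_s\le\mathrm{sd}(\mathcal C)-a\sqrt K$, then $\mathcal C\cap E^\perp\ne\{0\}$.

Here $\mathcal C_J^\circ=\{t\mathbf 1+u:\ t\in\mathbb R,\ u\le0,\ u_J=0\}$. For $|J|=s$, therefore,

$$\frac{\mathrm{sd}(\mathcal C_J)}K=\mathbb E\inf_t\frac1K\Big\{\sum_{k\in J}(g_k-t)^2+\sum_{k\notin J}(g_k-t)_+^2\Big\}\longrightarrow\psi(\rho).$$

Indeed, these convex functions of $t$ converge pointwise in probability to a strictly convex and coercive limit, so their infima converge in probability. The infima are dominated by the uniformly integrable $\|g\|^2/K$.

If $\chi\ne\psi(\rho)$, we may take $a$ proportional to $\sqrt K$ and apply a union bound over $\mathcal J_K$. When $\chi>\psi(\rho)$, the union bound also covers the $K$ cones of the pure nodes, since each lies in some $\mathcal C_J$ with $|J|=s$. The two conclusions now follow from (2). ∎

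## References

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35.

Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. *Inf. Inference* 3.

Arora, S., Ge, R., Kannan, R. and Moitra, A. (2012). Computing a nonnegative matrix factorization – provably. *STOC*.

Bhattacharyya, C. and Kannan, R. (2020). Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz}(\mathrm{data}))$ time via subset smoothing. *SODA*.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statist. Sinica* 25.

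Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Cortinovis, A., Kressner, D. and Massei, S. (2020). On maximum volume submatrices and cross approximation for symmetric semidefinite and diagonally dominant matrices. *Linear Algebra Appl.* 593.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Donoho, D. L. and Tanner, J. (2005). Neighborliness of randomly projected simplices in high dimensions. *Proc. Natl. Acad. Sci.* 102.

Gale, D. (1963). Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165.

He, Y., Qin, K. and Tang, H. (2026). Transfer learning for degree-corrected mixed membership network models. arXiv:2604.19152.

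Jin, J., Ke, Z. T. and Luo, S. (2024). Mixed membership estimation for social networks. *J. Econometrics* 239.

Ke, Z. T. and Wang, J. (2025). Optimal network membership estimation under severe degree heterogeneity. *J. Amer. Statist. Assoc.*; arXiv:2204.12087.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Li, Z., Qin, K., He, Y., Zhou, W. and Zhang, X. (2024). Knowledge transfer across multiple principal component analysis studies. arXiv:2403.07431.

Löffler, M., Zhang, A. Y. and Zhou, H. H. (2021). Optimality of spectral clustering in the Gaussian mixture model. *Ann. Statist.* 49.

Ma, Z., Gao, C., Ma, R. and Duan, R. (2026). Transfer learning for singular subspace estimation: minimax optimality and principal-angle penalization. arXiv:2612.12296.

Park, T. and Arroyo, J. (2026). Identifiability and spectral estimation of mixed memberships in heterogeneous multilayer networks. arXiv:2611.17545.

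Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.
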